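# An Energy Identity for the Hopf Bifurcations in Fast-slow Eco-evolutionary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two planar eco-evolutionary systems of Gong and Cao are revisited, one with a self-renewing resource and one with an externally supplied resource. We give a short proof of their two Hopf bifurcation theorems, with misprints in the critical values corrected. A common change of variables and one energy identity reduce the direction of bifurcation to the slope of a quadratic polynomial at one point. In their parameter setting, where one payoff difference $c$ and the time-scale ratio are free, the first Lyapunov coefficients have the signs of $-(4+45c)$ and $-(1+30c)$. The point reported as a generalized Hopf bifurcation turns out to be a center. A separate argument shows that each system has at most one limit cycle for all admissible parameters, so the reported coexistence of two limit cycles does not occur.

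## I. Introduction

Eco-evolutionary games describe populations whose payoffs depend on a resource that their own actions alter. Weitz et al. [1] coupled the replicator equation to such an environment. Tilman, Plotkin and Akçay [2] gave the resource its own dynamics and found limit cycles when it evolves slowly.

Gong and Cao [3] compared a self-renewing resource with an externally supplied one. With all but two parameters fixed, their Theorems 3 and 4 state that both systems undergo a Hopf bifurcation, and that the bifurcation in the second system is supercritical. The difficult part is the sign of the first Lyapunov coefficient $\ell_1$. In [3], the normal form algorithm of [4] produces two long expressions with nested radicals, whose signs are shown in plots. The same coefficient is computed for a related model with mutations in [5]. Recently, Chan-López [6] reduced the general planar formula for $\ell_1$ to five terms in coordinates adapted to a nullcline. We know of no other proof of the two theorems of [3].

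The proof given here needs no formula for $\ell_1$ and no computer. We bring both systems to one form governed by two quadratic polynomials. At a Hopf point, a combination of these polynomials is a multiple of a square, and this makes an explicit energy function monotone. The tools are classical. Odds coordinates are the usual link between replicator and Lotka–Volterra equations [7], and the energy is of the separable type used for Liénard equations and by Hsu [8] for predator–prey systems. Our contribution is the common form and the choice of energy.

The method also corrects one conclusion of [3]. On numerical evidence, that paper reports a nondegenerate generalized Hopf bifurcation and two coexisting limit cycles for the self-renewing resource. We show that neither occurs. These claims appear in the abstract of [3], but are not part of its two theorems.

Section II recalls the models, and Section III derives the common form and the energy identity. Section IV completes the proofs of the two theorems. Section V, which those proofs do not use, establishes uniqueness of the limit cycle. Section VI concludes.

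## II. Problem Setup

### A. Normalized Models

Let $x\in[0,1]$ be the frequency of the strategy with the lower harvest effort, and let $r\in[0,1]$ be the normalized resource. In both models,

$$\dot x=x(1-x)\big[(1-r)(ax+b(1-x))-r(cx+d(1-x))\big]. \tag{1}$$

The self-renewing system $\Sigma_s$ and the externally supplied system $\Sigma_e$ couple (1) with

$$
\begin{aligned}
\Sigma_s:\quad \dot r&=\epsilon\,\big(1-qe_1r-qe_2(1-r)\big)(x-r),\\
\Sigma_e:\quad \dot r&=\epsilon\,\big((qe_1+w)x(1-r)-(qe_2+w)r(1-x)\big).
\end{aligned} \tag{2}
$$

We call the parameters *admissible* if $a,b,c,d\in\mathbb R$, $\epsilon,q,w>0$ and $0<e_1<e_2<1/q$. This is assumed throughout. The theorems of [3] concern the setting

$$q=w=1,\quad e_1=0.2,\quad e_2=0.8,\quad a=0.2,\quad b=0.1,\quad d=0.4, \tag{3}$$

with $c$ and $\epsilon$ free.

### B. Hopf Bifurcation

Like [3], we use the planar Hopf theorem ([4, Ch. 3], [9, Sec. 3.4]). Consider an equilibrium of a smooth planar family with parameter $\epsilon$. Suppose that at $\epsilon_0$ its Jacobian has positive determinant and zero trace, and that the trace has nonzero derivative in $\epsilon$. Then a *Hopf bifurcation* occurs: a family of periodic orbits emanates from the equilibrium.

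At $\epsilon_0$, the return map on a ray from the equilibrium has the form

$$\Pi(\rho)=\rho+C\ell_1\rho^3+O(\rho^4),\qquad C>0.$$

If $\ell_1<0$, the bifurcation is *supercritical*, and a small stable limit cycle appears on the side of positive trace. If $\ell_1>0$, it is *subcritical*, and a small unstable limit cycle appears on the side of negative trace. The hypotheses and the sign of $\ell_1$ are preserved by smooth changes of coordinates and by multiplying the vector field by a positive function.

## III. Preparatory Analysis

Define a constant $\theta$ and a quadratic polynomial $p$, positive for $v>0$, by

$$
\begin{aligned}
\Sigma_s:&\quad \theta=1, & p(v)&=(1+v)\big(1-qe_1+(1-qe_2)v\big),\\
\Sigma_e:&\quad \theta=\frac{qe_1+w}{qe_2+w}, & p(v)&=(qe_1+w)(1+v)^2 .
\end{aligned}
$$

Primes denote derivatives with respect to $v$.

**Lemma 1.** *On $(0,1)^2$, put $u=(1-x)/x$, $v=(1-r)/r$ and $y=\ln\frac{u}{\theta v}$. After division of the vector field by $xr$, each system becomes*

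$$\dot v=P(v)\,\xi,\qquad \dot y=T(v)\,\xi-Q(v),\qquad \xi:=e^y-1, \tag{4}$$

*on the half-plane $v>0$, where*

$$P=\epsilon vp(v),\qquad T=\theta v(d-bv)-\epsilon p(v),\qquad Q=av-c-\theta v(d-bv).$$

*Proof.* The bracket in (1) equals $xr(av+buv-c-du)$. Since $\dot u=-\dot x/x^2$ and $\dot v=-\dot r/r^2$, division by $xr$ gives

$$\dot u/u=c-av+(d-bv)u,\qquad \dot v=\epsilon p(v)(u/\theta-v).$$

Now substitute $u=\theta v(1+\xi)$ and use $\dot y=\dot u/u-\dot v/v$. ∎

Note that $P>0$, that $T$ and $Q$ have degree at most two, and that $Q$ does not depend on $\epsilon$. The equilibria of (4) are the points $(z,0)$ with $z>0$ and $Q(z)=0$. In the original coordinates they are

$$(x,r)=\Big(\frac1{1+\theta z},\ \frac1{1+z}\Big). \tag{5}$$

**Lemma 2.** *Let $b>0$, and let $v_0$ be the minimum point of the parabola $Q$. Suppose that $z>v_0$ is a positive root of $Q$ and that*

$$\epsilon_0:=\theta z(d-bz)/p(z)>0 .$$

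*Then $(z,0)$ is asymptotically stable for $\epsilon>\epsilon_0$, is unstable for $\epsilon<\epsilon_0$, and undergoes a Hopf bifurcation at $\epsilon_0$. At $\epsilon=\epsilon_0$,*

$$\operatorname{sign}\ell_1=-\operatorname{sign}T'(v_0),$$

*and the equilibrium is a center if $T'(v_0)=0$.*

*Proof.* The Jacobian of (4) at $(z,0)$ is

$$\begin{bmatrix}0&P(z)\\-Q'(z)&T(z)\end{bmatrix}.$$

Its determinant is $\omega^2:=P(z)Q'(z)>0$, and its trace is $T(z)=p(z)(\epsilon_0-\epsilon)$. This proves the assertions on stability and on the occurrence of the bifurcation.

Fix $\epsilon=\epsilon_0$, take $\omega>0$, and put $\beta=T'(z)/Q'(z)$. The polynomial $T-\beta Q$ has degree at most two and vanishes at $z$ together with its derivative. Hence

$$T-\beta Q=\kappa\,(v-z)^2$$

for a constant $\kappa$. Differentiating at $v_0$ gives $T'(v_0)=-2\kappa(z-v_0)$, so $\kappa$ has the sign of $-T'(v_0)$.

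Near $(z,0)$, define the energy

$$H(v,y)=\int_z^v\frac{Q(s)}{P(s)}\,ds+\int_0^y\frac{e^s-1}{1-\beta(e^s-1)}\,ds .$$

It has a nondegenerate minimum at $(z,0)$, and along (4),

$$\dot H=Q\xi+\frac{\xi(T\xi-Q)}{1-\beta\xi}=\frac{(T-\beta Q)\,\xi^2}{1-\beta\xi}=\kappa\,\frac{(v-z)^2\xi^2}{1-\beta\xi}. \tag{6}$$

If $\kappa=0$, then $H$ is conserved and the equilibrium is a center.

It remains to read $\ell_1$ from (6). The orbit starting at $(z+\rho,0)$ returns to $(z+\Pi(\rho),0)$ after time $2\pi/\omega+O(\rho)$. During this turn,

$$v-z=\rho\cos\omega t+O(\rho^2),\qquad \xi=-\frac{\omega\rho}{P(z)}\sin\omega t+O(\rho^2).$$

We compute the change in $H$ from its definition on the left, and by integrating (6) on the right:

$$\big(\Pi(\rho)-\rho\big)\Big(\frac{\omega^2\rho}{P(z)^2}+O(\rho^2)\Big)=\frac{\pi\omega\kappa}{4P(z)^2}\,\rho^4+O(\rho^5).$$

Thus $\Pi(\rho)=\rho+\frac{\pi\kappa}{4\omega}\rho^3+O(\rho^4)$, and $\ell_1$ has the sign of $\kappa$. ∎

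## IV. Bifurcation and Stability Analyses

We now take the setting (3). In each system, $z$ denotes the larger root of $Q$. By (5), it gives the equilibrium called $(x^*_{s2},r^*_{s2})$ or $(x_e^*,r_e^*)$ in [3].

### A. Analysis of System $\Sigma_s$

Here

$$10\,Q=v^2-2v-10c,\qquad 10\,T=v(4-v)-2\epsilon(1+v)(4+v).$$

The following theorem contains [3, Theorem 3], which is stated for $-1/10<c<0$.

**Theorem 3.** *Assume (3), let $-1/10<c<4/5$, and put $z=1+\sqrt{1+10c}$. The equilibrium (5) of $\Sigma_s$ undergoes a Hopf bifurcation at*

$$\epsilon_c^s=\frac{z(4-z)}{2(1+z)(4+z)}\in(0,1).$$

*The bifurcation is subcritical for $c<-4/45$ and supercritical for $c>-4/45$. For $c=-4/45$, the critical value is $\epsilon_c^s=1/7$, and at this value the equilibrium is a center.*

*Proof.* Since $1<z<4$, Lemma 2 applies with $v_0=1$ and $\epsilon_0=\epsilon_c^s$. Using $z^2-2z=10c$, we get

$$10\,T'(1)=2-14\epsilon_c^s=\frac{9(z^2-2z)+8}{(1+z)(4+z)}=\frac{2(4+45c)}{(1+z)(4+z)}.\qquad ∎$$

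The value $-4/45$ is the zero $c\approx-0.0889$ of $\ell_1$ located in [3]. At $(c,\epsilon)=(-4/45,1/7)$ one has $T=-\frac97Q$. The return map of a center is the identity, so every Lyapunov coefficient vanishes there. In particular, the second one, given numerically in [3] as $4.8221\times10^{-5}$, is exactly zero.

### B. Analysis of System $\Sigma_e$

Here $\theta=2/3$ and

$$15\,Q=v^2-v-15c,\qquad 15\,T=v(4-v)-18\epsilon(1+v)^2.$$

The next statement is [3, Theorem 4], with the critical value corrected as explained below.

**Theorem 4.** *Assume (3), let $-1/60<c<4/5$, and put $z=(1+\sqrt{1+60c})/2$. The equilibrium (5) of $\Sigma_e$ undergoes a supercritical Hopf bifurcation, with $\ell_1<0$, at*

$$\epsilon_c^e=\frac{z(4-z)}{18(1+z)^2}\in(0,1).$$

*Proof.* Since $1/2<z<4$, Lemma 2 applies with $v_0=1/2$ and $\epsilon_0=\epsilon_c^e$. Using $z^2-z=15c$, we get

$$5\,T'(1/2)=1-18\epsilon_c^e=\frac{2(z^2-z)+1}{(1+z)^2}=\frac{1+30c}{(1+z)^2}>0.\qquad ∎$$

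### C. The Critical Values

As in [3], $\epsilon_c^s$ and $\epsilon_c^e$ are the values at which the trace of the Jacobian vanishes. Two of the formulas printed there need correction.

- The first line of [3, Eq. (17)] agrees with our $\epsilon_c^s$. Its expanded second line has the wrong sign of $\sqrt{1+10c}$.
- In [3, Eqs. (23) and (26)], the factor $1.8-0.8x_e^*$ should be $1.8-0.6x_e^*$, as differentiation of (2) shows. For example, at $c=0$ the equilibrium is $(3/5,1/2)$ and the trace in the original variables is $0.06-1.44\epsilon$. This vanishes at $\epsilon=1/24$, in agreement with Theorem 4.

## V. Robust Dynamic Behaviors

The sign of $\ell_1$ controls only small cycles near the bifurcation. We now treat cycles of any size, for all admissible parameters.

The argument borrows two ideas. One is a Dulac function with a free exponent, as used for predator–prey systems in [10]. The other is to subtract a multiple of the restoring term from the divergence, as in the proof of Zhang's uniqueness theorem for Liénard systems [11]. Kuang and Freedman [12] applied that theorem to Gause models.

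### A. Uniqueness of the Limit Cycle

The lines $x=0$ and $x=1$ are invariant, and $\dot r\ne0$ when $0<x<1$ and $r\in\{0,1\}$. Hence every periodic orbit in the unit square lies in its interior, and it suffices to study (4). Write $X$ for the vector field of (4), and put $S_\lambda=T-\lambda Q$ for $\lambda\in\mathbb R$.

**Lemma 5.** *Let $\Gamma$ be a periodic orbit of (4), on which $v$ ranges over $[v_1,v_2]$.*

1. *Over $(v_1,v_2)$, the orbit consists of two graphs $y_-(v)<0<y_+(v)$. The polynomial $Q$ has exactly one root $z$ in $[v_1,v_2]$, and $Q'(z)>0$.*
2. *For $\lambda\in\mathbb R$, let*
$$E(v)=\exp\Big(-(1+\lambda)\int_z^v\frac{T}{P}\Big),\qquad B=\frac{e^{\lambda y}E}{P},\qquad M_\lambda(v)=\int_{y_-(v)}^{y_+(v)}B\,dy.$$
*Then $\operatorname{div}(BX)=BS_\lambda$, and*
$$\int_{v_1}^{v_2}S_\lambda M_\lambda\,dv=0. \tag{7}$$

*Proof.* The orbit moves right when $y>0$ and left when $y<0$, and it crosses $y=0$ transversally. Along a transversal vertical line, the crossings of a simple closed curve alternate in direction. So there is at most one crossing in each half-plane, which gives the two graphs.

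At the turning points $\ddot v=-PQ\ne0$, so $Q(v_1)<0<Q(v_2)$. Part 1 follows because $\deg Q\le2$.

For part 2, we compute

$$\operatorname{div}(BX)=B\big[-(1+\lambda)T\xi+\lambda(T\xi-Q)+T(1+\xi)\big]=BS_\lambda .$$

The divergence theorem on the interior of $\Gamma$ gives (7). ∎

**Theorem 6.** *For all admissible parameters, each of $\Sigma_s$ and $\Sigma_e$ has at most one limit cycle in $[0,1]^2$. More precisely:*

1. *If $T$ is a constant multiple of $Q$, no periodic orbit is isolated.*
2. *Otherwise there is at most one periodic orbit. If it exists, it is hyperbolic, and the equilibrium $(z,0)$ inside it has $T(z)\neq0$. The orbit is stable if $T(z)>0$ and unstable if $T(z)<0$.*

*Proof.* Let $\Gamma$ be a periodic orbit, with the notation of Lemma 5. If $T=\lambda Q$, then $BX$ is Hamiltonian, so $\Gamma$ is not isolated.

Assume now that no $S_\lambda$ vanishes identically. By (7), every $S_\lambda$ changes sign in $(v_1,v_2)$, and therefore has no double root. This has two consequences. First, $T(z)\ne0$, since otherwise $\lambda=T'(z)/Q'(z)$ would give a double root. Second, $T/Q$ has no critical point. Put $\sigma=\operatorname{sign}T(z)$.

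*Step 1: the multiplier.* Start $\Gamma$ at $(v_1,0)$ and let $J(t)=\exp\int_0^tS_\lambda(v(s))\,ds$. We have $\operatorname{div}X=S_\lambda-\frac{d}{dt}\ln B$. So after one period, $J$ equals the Floquet multiplier $m=\exp\oint\operatorname{div}X\,dt$.

Let the subscripts $\pm$ denote values on the two graphs. Then

$$m-1=\oint S_\lambda J\,dt=\int_{v_1}^{v_2}S_\lambda N_\lambda M_\lambda\,dv,\qquad N_\lambda:=\sum_\pm\frac{J_\pm}{P\,|\xi_\pm|\,M_\lambda}. \tag{8}$$

Since $0<1/N_\lambda\le P\xi_+M_\lambda/J_+$, the function $1/N_\lambda(v)$ is jointly continuous in $(\lambda,v)$ when extended by zero at $v_1$ and $v_2$.

*Step 2: the shape of $N_\lambda$.* With $W=y_+-y_-$, we can write

$$N_\lambda=\sum_\pm\frac{K_\pm}{\int_0^We^{\mp\lambda s}\,ds},\qquad K_\pm:=\frac{J_\pm}{|\xi_\pm|\,E\,e^{\lambda y_\pm}}.$$

From $Py_\pm'=T-Q/\xi_\pm$ we obtain

$$
\begin{aligned}
P(\ln K_\pm)'&=\frac{S_\lambda}{\xi_\pm}+(1+\lambda)T-\Big(1+\lambda+\frac1{\xi_\pm}\Big)\Big(T-\frac Q{\xi_\pm}\Big)=\frac{e^{y_\pm}}{\xi_\pm^2}\,Q,\\
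PW'&=-\Big(\frac1{|\xi_+|}+\frac1{|\xi_-|}\Big)Q .
\end{aligned}
$$

On $(v_1,v_2)$, $Q$ has the sign of $v-z$. Hence, for every $\lambda$, the function $N_\lambda$ strictly decreases on $(v_1,z]$ and strictly increases on $[z,v_2)$.

*Step 3: the choice of $\lambda$.* Let $\lambda_i=T(v_i)/Q(v_i)$ for $i=1,2$. The polynomial $S_{\lambda_i}$ vanishes at $v_i$ and has its second root in $(v_1,v_2)$. These two roots lie on opposite sides of $z$, since otherwise Rolle's theorem would give a critical point of $T/Q$. As $S_\lambda(z)=T(z)$, it follows that

$$\sigma S_{\lambda_1}(v_2)<0,\qquad \sigma S_{\lambda_2}(v_1)<0.$$

Now $S_\lambda$ is affine in $\lambda$. So for $\lambda$ between $\lambda_1$ and $\lambda_2$, it has simple roots $\alpha_1\in[v_1,z)$ and $\alpha_2\in(z,v_2]$, which depend continuously on $\lambda$. The difference

$$1/N_\lambda(\alpha_1)-1/N_\lambda(\alpha_2)$$

is negative at $\lambda_1$ and positive at $\lambda_2$. Choose an intermediate $\lambda$ at which it vanishes. Both roots then lie in $(v_1,v_2)$, and we put $k=N_\lambda(\alpha_1)=N_\lambda(\alpha_2)$.

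Between the roots, $\sigma S_\lambda>0$ and, by Step 2, $N_\lambda<k$. Outside them, both inequalities are reversed. Thus (7) and (8) give

$$\sigma(m-1)=\int_{v_1}^{v_2}\sigma S_\lambda\,(N_\lambda-k)\,M_\lambda\,dv<0 .$$

So $\Gamma$ is hyperbolic and has the stated stability.

*Step 4: uniqueness.* The polynomial $Q$ has only one root with $Q'>0$. Hence all periodic orbits surround the same single equilibrium and have the same stability. Reversing time if necessary, we may assume that all of them repel.

Two such orbits would bound a compact invariant annulus without equilibria. The annulus contains nonperiodic orbits, because its boundary cycles are isolated. By the Poincaré–Bendixson theorem, such an orbit converges to a periodic orbit. That orbit cannot be repelling, which is a contradiction. ∎

### B. Consequences for the Two Systems

Suppose that $Q$ has distinct real roots $z$ and $\bar z$. Then, for a suitable $\lambda$,

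$$S_\lambda=\frac{T(z)(v-\bar z)^2+T(\bar z)(v-z)^2}{(z-\bar z)^2},$$

because the right side agrees with $T$ at both roots of $Q$. By (7), a periodic orbit can exist only if

$$T(z)T(\bar z)<0\qquad\text{or}\qquad T(z)=T(\bar z)=0. \tag{9}$$

Figure 3(e) of [3] is presented as showing two limit cycles of $\Sigma_s$ at $(c,\epsilon)=(-0.091,0.145)$. There the roots of $Q$ are $1.3$ and $0.7$, and exactly

$$10\,T(1.3)=-0.0251,\qquad 10\,T(0.7)=-0.0071.$$

So the system has no periodic orbit at these values.

In contrast, the conclusion of [3] for $\Sigma_e$ holds for cycles of any size.

**Corollary 7.** *Assume (3). For all $c\in\mathbb R$ and $\epsilon>0$, system $\Sigma_e$ has at most one periodic orbit in $[0,1]^2$. If it exists, it is a hyperbolic stable limit cycle.*

*Proof.* Suppose that a periodic orbit surrounds $(z,0)$. The other root of $Q$ is $\bar z=1-z<z$. If $18\epsilon\ge1$, then $15\,T\le-2v^2+2v-1<0$, which contradicts (7) with $\lambda=0$. Hence $18\epsilon<1$, and

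$$T(z)-T(\bar z)=(z-\bar z)\,T'(1/2)=(z-\bar z)(1-18\epsilon)/5>0.$$

Now (9) forces $T(z)>0$, and part 2 of Theorem 6 applies. ∎

The stability in Corollary 7 depends on the setting (3). If $a$ is changed to $0.1$ and $c=-0.1$, then $\Sigma_e$ has $15\,Q=(v-1)(v-3/2)$ and $\epsilon_0=1/30$. At this value $15\,T'(5/4)=-6/5$, so the bifurcation is subcritical by Lemma 2.

## VI. Conclusion

Both resource models reduce to (4), and the identity (6) determines the direction of their Hopf bifurcations. In the setting (3), this proves the two theorems of Gong and Cao by hand and locates the change of direction in $\Sigma_s$ exactly at $(c,\epsilon)=(-4/45,1/7)$. The equilibrium there is a center. For all admissible parameters, neither system has more than one limit cycle.

The argument relies on $T$ and $Q$ having degree at most two. Payoffs that depend nonlinearly on the resource generally break this structure, and are a natural place to look for several coexisting cycles.
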